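\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}[1]{\langle #1\rangle}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\TV}{TV}

\title{Trading Labels for Logarithms in Private Prediction Sets}
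\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private conformal prediction selects a score cutoff from a grid of bins, and the grid must be fine enough to resolve the scores. If their density can be as large as $L$, this takes about $(\log L)/\epsilon$ calibration points, a cost with no non-private counterpart. We determine how far the cost can be reduced under pure differential privacy when the sets may contain a few more labels than non-private conformal sets do. With less than one extra label on average, it cannot be reduced. With one extra label it falls to $\log\log L$, with two it falls to $\log\log\log\log L$, and each further label adds one more logarithm. Our procedure has distribution-free coverage and releases hashes of a few landmark scores in place of a cutoff. We prove matching lower bounds, for every number of extra labels, against all private procedures.
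\end{abstract}

\section{Introduction}

A prediction set is useful only if it is both reliable and small. When it is calibrated on medical or financial records, it must also protect the people who supplied them. Reliability is usually expressed as coverage: for a test point with features $X$ and label $Y$, the set should satisfy
\begin{equation}\label{eq:coverage}
\PP\{Y\in\C(X)\}\ge 1-\alpha
\end{equation}
whatever the distribution of the data. Split conformal prediction achieves this by scoring each label with a trained model and keeping the labels whose score $S(X,y)$ is at most a quantile of $n$ held-out scores.

Angelopoulos, Bates, Zrnic and Jordan~\cite{ABZJ} made this calibration step $\epsilon$-differentially private. They select the cutoff among $m$ bin edges and raise the quantile level by a term of order $\log(m)/(n\epsilon)$. If the scores have a bounded density, their coverage exceeds $1-\alpha$ by only $\tilde O(1/(n\epsilon))$. They observe that the density assumption can be enforced by adding noise to the scores.

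The size of the sets behaves differently from their coverage. Non-private conformal sets are unchanged if every score is passed through the same increasing function. Private ones are not: if the function compresses the scores into a single bin, or below the scale of the added noise, the model's information is lost. Guarding against compression by a factor $L$ takes $m\gtrsim L$ bins, and hence $n\gtrsim(\log L)/\epsilon$. Below that sample size, every private cutoff rule can be forced to return about $(1-\alpha)K$ of the $K$ labels, however good the model is (Proposition~\ref{prop:cutoff}). We ask whether this failure belongs to privacy itself or only to cutoffs.

\subsection{Our contribution}

We find the calibration size that is necessary and sufficient for any given number of extra labels. The procedure that attains it uses the fact that a test point comes with the scores of \emph{all} its labels. A label slightly above the cutoff can serve as evidence that the next label is above it too, and such evidence is much cheaper to check than the cutoff is to publish.

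\begin{algo}[Private landmark sets, informal]\label{alg:informal}
Privately select hash values of a few \emph{landmark} scores. At a test point, scan the labels in order of increasing score. From each run of $k+1$ consecutive scores, compute a short list of candidate landmarks and compare their hashes with the released ones. Stop when the comparison indicates that the run has passed the cutoff.
\end{algo}

Write $\log^{(i)}$ for the $i$-fold iterated logarithm, and set
\begin{equation}\label{eq:rates}
\rho_0(L)=\log L,\qquad \rho_1(L)=\log\log L,\qquad \rho_k(L)=\log^{(k+2)}L\quad(k\ge2).
\end{equation}

\begin{theorem}[Informal preview]\label{thm:informal}
Let $k\ge0$ be an integer and let $k<\Delta<k+1$. Suppose the scores follow a regular distribution, distorted by an unknown increasing function that compresses distances by at most a factor $L$. For $\epsilon$-differentially private prediction sets to satisfy~\eqref{eq:coverage} with at most $\Delta$ more labels on average than non-private conformal sets,
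\[
n\asymp\rho_k(L)/\epsilon
\]
calibration points are sufficient for every regular distribution and necessary for some. The constants depend on the undistorted distribution, $\alpha$ and $\Delta$, but not on $L$ or $\epsilon$.
\end{theorem}

Thus the logarithm in~\cite{ABZJ} is optimal if less than one extra label is allowed, and a single extra label improves it exponentially. The triple logarithm is absent from~\eqref{eq:rates} because the second extra label is worth two logarithms. We also show that, for any score distribution with a joint density, severe enough compression leaves no private procedure better than a rule that sees only the ordering of the labels, such as a top-$k$ rule.

\subsection{Related work}

Conformal prediction is developed in~\cite{VGS}, and the efficiency of cutoff sets in classification is studied in~\cite{SLW}. Since~\cite{ABZJ}, private calibration has been carried out by noisy binary search~\cite{RM}, without data splitting~\cite{CA,Wu}, and in the local model~\cite{Penso}. These methods all end by selecting a cutoff, some under weaker notions of privacy than ours. We are not aware of an earlier tradeoff between set size and score resolution for private calibration.

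The closest results in privacy concern learning a threshold on $m$ ordered points. Under pure differential privacy this needs $\Theta(\log m)$ samples even for improper learners, as shown by Feldman and Xiao~\cite{FX}. The case $k=0$ of Theorem~\ref{thm:informal} is in substance their lower bound combined with the algorithm of~\cite{ABZJ}; our contribution is the case $k\ge1$. Under approximate differential privacy the dependence on $m$ is roughly $\log^*m$~\cite{BNSV,ALMM,CLNSS}. Algorithms in that line recurse on depths in a binary tree~\cite{BNSV,KLMNS}. We borrow this recursion, but pay for each level with a label and keep $\delta=0$. Successive logarithms also appear in a recent complexity measure for thresholds~\cite{Growth}. Private list learning~\cite{HMST} concerns which concept classes can be learned with lists of a fixed length.

Our algorithm applies the exponential mechanism~\cite{MT} to a small random family of hypotheses, following the probabilistic representations of Beimel, Nissim and Stemmer~\cite{BNS}. Recovering order from hashed prefixes is the idea behind monotone minimal perfect hashing~\cite{BBPV}, whose lower bound~\cite{AFK} uses nested random windows, as our Lemma~\ref{lem:zigzag} does.

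Our other lower bound is a stepping-up construction in the style of Erd\H{o}s and Hajnal. Jakobsen~\cite{Jak} and Gravin, Sun and Tang~\cite{GST} construct random increasing sequences, over ranges of tower size, whose subsequences of equal length are nearly indistinguishable. Their observer has no side information. Ours sees a private summary of the sequence, which could contain hashes of its points, so we need sequences of diffuse measures. The analysis uses a martingale argument of the kind in Drucker~\cite{Dru}, and a second-moment calculation over random paths of the kind in Arias-Castro et al.~\cite{ACHZ}.

\section{Preliminaries}\label{sec:prelim}

Fix $\alpha\in(0,1)$ and let $\epsilon\in(0,1]$. We write $\ln$ for the natural logarithm and $\log x=\max\{1,\log_2x\}$, so that $\rho_k\ge1$. We also write $[Q]=\{1,\dots,Q\}$ and $\dom m=\{0,\dots,m-1\}$.

There are $K\ge2$ labels. A record is a pair $(V,Y)$, where $V=(S(X,y))_y\in[0,1]^K$ is the vector of scores. A \emph{procedure} $\A$ maps calibration records to a set function $\C$, which assigns a possibly randomized set of labels to each score vector. In the lower bounds we take $X=V$, so the model is fixed and public, and the features hold no further information.

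For a distribution $P$ of records, $\size(\A,P)$ denotes $\E|\C(V)|$ when the $n$ calibration records and the test record are i.i.d.\ from $P$. The procedure is \emph{valid at $P$} if $\PP\{Y\in\C(V)\}\ge1-\alpha$, and \emph{valid} if this holds for every $P$.

\begin{definition}[Differential privacy~\cite{DMNS}]
A procedure is $\epsilon$-\emph{differentially private} if the probability of any event concerning its output changes by a factor of at most $e^\epsilon$ between neighboring datasets.
\end{definition}

Our results hold whether neighbors differ by removing a record or by replacing one. In both cases, the output laws on any two datasets of size $n$ are within a factor $e^{2n\epsilon}$ of each other.

\begin{definition}[Regularity and distortion]
A distribution $P$ is \emph{regular} if every pair $(V_y,V_{y'})$ with $y\ne y'$ has a joint density, and $V_Y$ has a unique $(1-\alpha)$-quantile $t^*$. We then put
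\[
\opt(P)=\E\,\#\{y:V_y\le t^*\}.
\]
For $L\ge1$, let $\G_L$ be the set of maps $g:[0,1]\to[0,1]$ with $g(t)-g(s)\ge(t-s)/L$ for all $s<t$. We write $gP$ for the distribution obtained by applying $g$ to every score.
\end{definition}

Non-private split conformal prediction returns the same sets under every $gP$, and their expected size tends to $\opt(P)$. If the scores have densities bounded by $B$ under $P$, they have densities bounded by $BL$ under $gP$. So $L$ plays the role of the density bound in~\cite[Corollary~1]{ABZJ}.

Our procedure is built from a family of tests on tuples of binned scores. Let $m=2^b$ with $b\ge1$, and identify $\dom m$ with the leaves of a complete binary tree whose root has depth $0$. A node is identified with its interval of leaves. The \emph{midpoint} of an internal node is the first leaf of its right child. For $w\in\dom m^j$ we define a list $\Lambda_j(w)\subseteq\dom m$ recursively.
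\begin{itemize}
\item $\Lambda_1(w)$ consists of $w$ and the midpoints of its proper ancestors.
\item For $j\ge2$, $\Lambda_j(w)$ contains the entries of $w$ and the midpoint of the lowest common ancestor (LCA) of each pair of unequal entries. If the entries are distinct, there are exactly $j-1$ such LCAs. Their sorted depths form a tuple $d\in\dom{m'}^{j-1}$, where $m'$ is the least power of two that is at least $\max\{b,2\}$. In that case, for each $z'\in\Lambda_{j-1}(d)$ with $z'\le b$, we add both endpoints of the depth-$z'$ ancestor of each entry.
\end{itemize}
Since $|\Lambda_1|\le b+1$, $|\Lambda_j(w)|\le2j+2j\max_d|\Lambda_{j-1}(d)|$ and $m'\le2b$, we have $|\Lambda_j(w)|=O_j(\log^{(j)}m)$.

The \emph{candidates} of $w$ form the set $\Gamma(w)$, equal to $\dom m$ if $j=1$, to $\Lambda_1(\min w)$ if $j=2$, and to $\Lambda_j(w)$ if $j\ge3$. Their largest possible number $s_j(m)$ satisfies
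\begin{equation}\label{eq:listsize}
\log s_j(m)=O_j(\rho_{j-1}(m)).
\end{equation}
We say $w$ has \emph{left type} if $j\le2$, or if the LCA of all its entries has a left child containing exactly one entry. Otherwise $w$ has \emph{right type}.

\begin{definition}[Landmark test]
For $H_-,H_+\subseteq\dom m$, the test $\tau[H_-,H_+]$ declares a tuple $w$ of left type \emph{high} if some $z\in\Gamma(w)\cap H_+$ has $z\le\max w$. It declares a tuple of right type high if no $z\in\Gamma(w)\cap H_-$ has $z\ge\min w$. All other tuples are declared \emph{low}.
\end{definition}

\section{Main algorithm and guarantees}

Let $k$ be the number of extra labels we allow, and put $j=k+1$. We bin a score $v$ as $\bar v=\min\{\lfloor mv\rfloor,m-1\}$. Each test on $j$-tuples gives a set function, and calibration privately selects one of them.

\begin{algo}[Prediction set $\C_\tau$]\label{alg:set}
\textbf{Input:} a score vector $v$ and a test $\tau$.
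\begin{enumerate}
\item Sort the labels by score, and let $u_1\le\dots\le u_K$ be the binned scores.
\item Find the least $i\in\{j,\dots,K\}$ for which $\tau$ declares $(u_{i-k},\dots,u_i)$ high.
\end{enumerate}
\textbf{Output:} the first $i-1$ labels, or all labels if there is no such $i$.
\end{algo}

\begin{algo}[Private landmark calibration]\label{alg:main}
\textbf{Input:} records $(V^{(i)},Y^{(i)})_{i\le n}$, parameters $\epsilon,\alpha,k,L$, and an integer $h\ge4/\alpha$.
\begin{enumerate}
\item Let $m$ be the least power of two with $m\ge hL$. Draw a uniformly random map $\phi:\dom m\to[h^2s_j(m)]$.
\item Let $\HH$ consist of the function that returns all labels and, for each pair $A_-,A_+\subseteq[h^2s_j(m)]$ of sets of size at most $h$, the function $\C_\tau$ with $\tau=\tau[\phi^{-1}(A_-),\phi^{-1}(A_+)]$.
\item For $\C\in\HH$, compute
\[
\LL(\C)=\frac1K\sum_{i=1}^n|\C(V^{(i)})|+2h\left(\sum_{i=1}^n\Big[\one\{Y^{(i)}\notin\C(V^{(i)})\}-\alpha+\frac3h\Big]\right)_+ .
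\]
\end{enumerate}
\textbf{Output:} $\widehat\C\in\HH$, drawn with probability proportional to $\exp(-\epsilon\LL(\widehat\C)/(6h))$.
\end{algo}

The family $\HH$ does not depend on the data, and one record changes $\LL$ by at most $1+2h\le3h$. The last step is therefore an instance of the exponential mechanism~\cite{MT}, which proves the following.

\begin{proposition}[Privacy guarantee]\label{prop:privacy}
Algorithm~\ref{alg:main} satisfies $\epsilon$-differential privacy.
\end{proposition}

Coverage requires no assumption on the scores. In particular, it survives a wrong choice of $L$.

\begin{theorem}[Coverage guarantee]\label{thm:coverage}
There is a constant $c_k$, depending only on $k$, such that Algorithm~\ref{alg:main} is valid whenever
\begin{equation}\label{eq:n}
n\epsilon\ge c_k\,h^3\big(\rho_k(L)+\log h\big).
\end{equation}
\end{theorem}

The main difficulty is to show that so small a family contains a good set function.

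\begin{theorem}[Size upper bound]\label{thm:upper}
For every regular $P$ and every $k\ge0$ there is a function $\omega$, depending only on $P$, $\alpha$ and $k$, with $\omega(h)\to0$ as $h\to\infty$ and the following property. Whenever~\eqref{eq:n} holds, the procedure $\A$ of Algorithm~\ref{alg:main} satisfies
\[
\sup_{g\in\G_L}\size(\A,gP)\le\opt(P)+k+\omega(h).
\]
\end{theorem}

We outline the argument here. Complete proofs are in the Appendix.

\begin{proof}[Proof sketch]
Cut the bins into a bounded number of intervals of small probability. Each interval contains the midpoint of the smallest node that covers it, and this landmark belongs to $\Lambda_1(w)$ for every $w$ in the interval. If two scores lie above the cutoff, the landmark of the smaller one usually lies between the cutoff and the larger one. A hash of about $\log\log m$ bits identifies it among the $\log m$ candidates.

For longer tuples, either some LCA is one of a bounded number of special nodes, or the scores leave a single path of the tree at distinct depths. The tuple reveals all but the largest of these depths, so we can look for a landmark among the depths, with one point fewer and an exponentially smaller domain. The landmark obtained this way may fall slightly outside the tuple. With three or more scores, the type of the tuple tells us on which side this can happen, and the test allows for it.
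\end{proof}

\section{Lower bounds}

We first show that cutoffs cannot give such a guarantee. Call $\A$ a \emph{cutoff procedure} if each of its outputs includes label $y$ with probability $\chi(v_y)$, for some non-increasing function $\chi$ determined by the output. This covers the algorithm of~\cite{ABZJ} with any bins, with or without independent noise added to the scores.

\begin{proposition}[Cutoff procedures]\label{prop:cutoff}
Let $P$ be any distribution. If an $\epsilon$-differentially private cutoff procedure $\A$ is valid at $gP$ for all $g\in\G_L$, then
\[
\sup_{g\in\G_L}\size(\A,gP)\ge K\left(1-\alpha-\frac{e^{2n\epsilon}}{\lfloor L\rfloor}\right).
\]
\end{proposition}

That is a standard packing argument. Our main lower bound applies to all procedures, including those designed with knowledge of $P$.

\begin{theorem}[Size lower bound]\label{thm:lower}
For every integer $k\ge0$ and every $\Delta<k+1$, there are a regular $P$ and a constant $c>0$ such that the following holds for all sufficiently large $L$. If $n\epsilon\le c\,\rho_k(L)$, then every $\epsilon$-differentially private procedure $\A$ that is valid at $gP$ for all $g\in\G_L$ satisfies
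\[
\sup_{g\in\G_L}\size(\A,gP)>\opt(P)+\Delta.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We use $j=k+1$ contested labels. Occasionally their scores are all low and one of them is the true label. Otherwise their scores are all high and none is. A procedure that cannot tell these cases apart must nearly always include all $j$ labels.

We draw $g$ at random. By privacy, the output raises the probability of any $g$ by a factor of at most $e^{2n\epsilon}$, so it is enough to hide the two cases under every such change of measure. For $j\ge3$, we let the scores branch off a random path in a tree, at depths drawn recursively from the construction for $j-1$ points. For $j\le2$, we let low scores branch to the left and high scores to the right. Two scores do not reveal which of them stayed on the path, and this gives the stronger bound $\log\log L$ at $j=2$.
\end{proof}

Proposition~\ref{prop:privacy} and Theorems~\ref{thm:coverage}--\ref{thm:lower} together give Theorem~\ref{thm:informal}. They also determine the worst-case cost of privacy, measured in labels.

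\begin{corollary}[Cost of privacy in labels]\label{cor:labels}
Let $k\ge1$, and let $L_n$ and $\epsilon_n$ satisfy $\rho_k(L_n)=o(n\epsilon_n)$ and $n\epsilon_n=o(\rho_{k-1}(L_n))$. Then
\[
\sup_P\ \limsup_{n\to\infty}\ \inf_\A\ \sup_{g\in\G_{L_n}}\big\{\size(\A,gP)-\opt(P)\big\}=k,
\]
where $P$ ranges over regular distributions with any number of labels and $\A$ over valid $\epsilon_n$-differentially private procedures.
\end{corollary}

The obstruction is not confined to the distributions built for Theorem~\ref{thm:lower}. Let $\ord(P)$ be the least expected size of a randomized set function that has coverage at least $1-\alpha$ under $P$ and depends on $v$ only through the ordering of its coordinates.

\begin{proposition}[Only the ordering survives]\label{prop:order}
Suppose $V$ has a density on $[0,1]^K$ under $P$, and let $\eta>0$. There is $c>0$ such that, for all sufficiently large $L$ and $n\epsilon\le c\log^{(K+1)}L$, every valid $\epsilon$-differentially private procedure satisfies $\sup_{g\in\G_L}\size(\A,gP)\ge\ord(P)-\eta$.
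\end{proposition}

\section{Discussion}

We have determined, up to constant factors, how the calibration size for purely private prediction sets depends on the resolution of the scores. The logarithmic cost of binning is necessary if the sets are to match non-private conformal sets. A small additive allowance in size removes most of it, but only for procedures that consider the scores of several labels together.

The results have two limitations. First, they concern pure differential privacy; with $\delta>0$, a cutoff can already be located with a roughly $\log^*$ dependence on the resolution~\cite{CLNSS}. Second, Algorithm~\ref{alg:main} establishes a rate and is not meant to replace~\cite{ABZJ} in practice. Its constants are large, the required $h$ depends on how well the scores of different labels are separated, and its running time is exponential in $h$. Finding the best dependence on these quantities remains open.

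\appendix

\section{Auxiliary results}

\subsection{Landmarks}

Let $\Pi$ be a partition of $\dom m$ into intervals, called \emph{cells}. A \emph{cut} is the boundary between two consecutive cells. We write $u^-$ and $u^+$ for the first and last elements of the cell of $u$.

The partition is \emph{$\gamma$-fine} for a probability measure $\nu$ if every non-singleton cell has mass at most $\gamma$. Two independent draws from $\nu$ then share a non-singleton cell with probability at most $\gamma$. Any partition can be made $\gamma$-fine with at most $2/\gamma$ further cuts, by making the quantiles of order $\gamma,2\gamma,\dots$ singletons.

A tuple $w$ \emph{avoids} a set $E\subseteq\dom m^2$ if $(w_a,w_{a'})\notin E$ for all $a\ne a'$.

\begin{lemma}\label{lem:landmark}
Let $j\ge1$ and $\gamma\in(0,1)$. Let $\nu$ be a probability measure on $\dom m$, and let $\Pi$ have at most $r$ cells. There are a set $H\subseteq\dom m$, of size bounded in terms of $(j,r,\gamma)$ alone, and a set $E\subseteq\dom m^2$ with $\nu^{\otimes2}(E)\le2j\gamma$, such that every $w\in\dom m^j$ avoiding $E$ has some $z\in\Lambda_j(w)\cap H$ with
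\[
(\min w)^-\le z\le(\max w)^+.
\]
If $j\ge3$, we can also require $z\le\max w$ when $w$ has left type, and $z\ge\min w$ when it has right type.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$, take $E=\emptyset$. Let $H$ contain the element of each singleton cell and, for every other cell, the midpoint of the smallest node containing it. Such a cell meets both children of that node, so it contains the midpoint. The node is an ancestor of each $w$ in the cell, so the midpoint is in $\Lambda_1(w)$.

Now let $j\ge2$. Refining $\Pi$ strengthens the conclusion. After increasing $r$, we may therefore assume that $\Pi$ is $\gamma$-fine and has at least one cut.

For a node $B$, let $\partial B$ be the set of cuts that separate two elements of $B$. Call $B$ \emph{active} if $\partial B\ne\emptyset$. The root is active, the leaves are not, and each depth has at most $r$ active nodes. Call an active node \emph{special} if neither child has the same set of cuts. An active node that is not special has one child with the same cuts and one inactive child. The sets $\partial B$ of special nodes are distinct and nonempty, and any two are nested or disjoint. Hence there are at most $2r$ special nodes.

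Let $\ell(u)\in\dom{m'}$ be the depth of the deepest active ancestor of $u$, and let $\nu'$ be the image of $\nu$ under $\ell$. Choose a partition $\Pi'$ of $\dom{m'}$ that is $\gamma$-fine for $\nu'$ and in which the depth of each special node is a singleton. It needs at most $4r+2/\gamma+1$ cells. The induction hypothesis for $(j-1,\nu',\Pi')$ gives sets $H'$ and $E'$.

Let $H$ consist of the elements of singleton cells of $\Pi$, the midpoints of special nodes, and the endpoints of active nodes whose depth is in $H'$. Then $|H|\le3r+2r|H'|$. Put $(u,u')$ in $E$ if $u,u'$ share a non-singleton cell of $\Pi$, or $\ell(u),\ell(u')$ share a non-singleton cell of $\Pi'$, or $(\ell(u),\ell(u'))\in E'$. Then $\nu^{\otimes2}(E)\le2\gamma+2(j-1)\gamma$.

Suppose $w$ avoids $E$. Any $z\in\Lambda_j(w)\cap H$ in $[\min w,\max w]$ meets all the requirements. If two entries share a cell, that cell is a singleton and provides such a $z$. Otherwise the entries are distinct and the LCA of every pair is active. If one of these LCAs is special, its midpoint provides such a $z$.

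In the remaining case, exactly one entry of each pair lies in the inactive child of their LCA. The two entries thus have different values of $\ell$, and the smaller value is the depth of the LCA. Reorder the entries so that the numbers $\ell_a=\ell(w_a)$ increase. The tuple in the definition of $\Lambda_j$ is then $d=(\ell_1,\dots,\ell_{j-1})$, and it avoids $E'$. So there is $z'\in\Lambda_{j-1}(d)\cap H'$ with $\ell_1^-\le z'\le\ell_{j-1}^+$, where the cells are those of $\Pi'$. The numbers $\ell_{j-1}$ and $\ell_j$ are distinct and do not share a non-singleton cell, so $z'<\ell_j$. Hence the depth-$z'$ ancestor $B$ of $w_j$ is active, and both its endpoints lie in $\Lambda_j(w)\cap H$.

Let $A$ be the LCA of all the entries. It has depth $\ell_1$. Its inactive child contains $w_1$, and its active child $A'$ contains the other entries. Suppose first that the inactive child is the left one, so that $w_1=\min w$. Take $z=\min B$, which satisfies $z\le w_j\le\max w$.
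\begin{itemize}
\item If $z'>\ell_1$, then $B\subseteq A'$ and $z>w_1$.
\item If $z'\le\ell_1$, then no node on the path from $B$ down to $A$ is special. Indeed, either $B=A$, or all the depths from $z'$ to $\ell_1$ lie in one non-singleton cell of $\Pi'$. Therefore $\partial B=\partial A'$, and no cut separates $z$ from $w_1$.
\end{itemize}
In both cases $(\min w)^-\le z\le\max w$. If the inactive child is the right one, then symmetrically $z=\max B$ satisfies $\min w\le z\le(\max w)^+$. Finally, when $j\ge3$ the child $A'$ holds at least two entries, so the inactive child is the left one exactly when $w$ has left type.
\end{proof}

\begin{lemma}\label{lem:test}
Let $j\ge1$, $\gamma\in(0,1)$ and $t\in\dom m$, and let $\nu$ be a probability measure on $\dom m$. There are sets $H_-,H_+$, of size bounded in terms of $(j,\gamma)$ alone, and a set $E$ with $\nu^{\otimes2}(E)\le2j\gamma$, such that for every $w\in\dom m^j$ avoiding $E$, the test $\tau[H_-,H_+]$ declares $w$ high if $\min w>t$ and low if $\max w\le t$.
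\end{lemma}

\begin{proof}
For $j=1$, take $H_+=\{t+1\}\cap\dom m$ and $H_-=E=\emptyset$.

For $j\ge2$, let $\Pi$ be a $\gamma$-fine partition with at most $2/\gamma+2$ cells, one of which ends at $t$. If $j\ge3$, take $H$ and $E$ from Lemma~\ref{lem:landmark}. If $j=2$, take $H$ from the one-point case of that lemma, and let $E$ be the set of pairs sharing a non-singleton cell. A pair avoiding $E$ has a candidate $z\in H$ in the cell of $\min w$. This cell is a singleton or excludes $\max w$, so $z\le\max w$.

Thus a tuple of left type avoiding $E$ has a candidate in $H\cap[(\min w)^-,\max w]$, and one of right type has a candidate in $H\cap[\min w,(\max w)^+]$. Let $H_-=\{z\in H:z\le t\}$ and $H_+=H\setminus H_-$. Consider left type. If $\min w>t$, the candidate just found is in $H_+$, so the answer is high. If $\max w\le t$, no element of $H_+$ is at most $\max w$, so the answer is low. Right type is symmetric.
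\end{proof}

\subsection{Hidden chains}

From here on, $m$ need not be a power of two. A \emph{chain} on $\dom m$ is a sequence of probability measures $\nu_1<\dots<\nu_R$, meaning that the support of each lies entirely below that of the next. For $I\subseteq[R]$, let $\nu_I$ be the product of the measures $\nu_a$, $a\in I$, in increasing order, and write $\nu_If=\int f\,d\nu_I$. All our random chains take finitely many values.

\begin{definition}
A random chain of length $2j$ is \emph{$(N,\eta)$-hidden} if
\[
\Big|\E\Big[\psi\cdot\big(\nu_{\{1,\dots,j\}}f-\nu_{\{j+1,\dots,2j\}}f\big)\Big]\Big|\le\eta
\]
for every $f:\dom m^j\to[0,1]$ and every function $\psi$ of the chain with $0\le\psi\le e^N$ and $\E\psi=1$.
\end{definition}

\begin{lemma}\label{lem:step}
Let $R,Q\ge2$ be integers, $m_0=RQ$ and $m_i=(Q+1)^{m_{i-1}}$. For each $0\le i\le R$ there is a random chain of length $R$ on $\dom{m_i}$ such that
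\begin{equation}\label{eq:stepA}
\E|\nu_If-\nu_Jf|\le8i/\sqrt Q
\end{equation}
for all $f:\dom{m_i}^i\to[0,1]$ and all $I,J\subseteq[R]$ of size $i$. Moreover, $\log^{(i+1)}m_i\le2^i\log(RQ)$.
\end{lemma}

\begin{proof}
Since $\log m_i\le m_{i-1}^2$, we have $\log^{(i+1)}m_i\le2\log^{(i)}m_{i-1}$, which gives the last claim.

We prove~\eqref{eq:stepA} by induction, together with a second property. Put $\max\emptyset=0$. For $|I|=i$ and $\max I<R$, let $W_I(\nu)$ be the smallest interval containing the supports of all $\nu_a$ with $a>\max I$. The second property is
\begin{equation}\label{eq:stepB}
\PP\{z\in W_I(\nu)\mid\nu_I\}\le2/Q\qquad\text{for every }z\in\dom{m_i}.
\end{equation}
For $i=0$, draw $U$ uniformly from $\dom Q$ and let $\nu_a$ be the point mass at $RU+a-1$. Both properties hold.

\emph{Construction.} Let $i\ge1$ and $b=m_{i-1}$. Let $\lambda$ be the chain for $i-1$, shifted to lie on $[b]$. Identify $\dom{m_i}$ with $\{0,\dots,Q\}^b$ in lexicographic order. For $x\in[Q]^b$, let $D^x_\ell$ be the law of the string that begins $(x_{<\ell},x_\ell-1)$ and continues with independent uniform digits from $[Q]$. Then $D_1^x<\dots<D_b^x$. Draw $x$ uniformly and independently of $\lambda$, and set
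\[
\nu_a=\sum_\ell\lambda_a(\ell)\,D^x_\ell .
\]

\emph{Proof of~\eqref{eq:stepB}.} Let $\ell<b$ be the largest point in the support of $\lambda_{\max I}$. The measure $\nu_I$ is determined by $\lambda$ and $x_{\le\ell}$. Every string in $W_I(\nu)$ begins with $x_{\le\ell}$, followed by $x_{\ell+1}$ or $x_{\ell+1}-1$. Given $\lambda$ and $x_{\le\ell}$, the digit $x_{\ell+1}$ is uniform, so a fixed string has this form with probability at most $2/Q$.

\emph{Proof of~\eqref{eq:stepA}.} For $y\in[Q]^b$ define
\[
F_y(\ell_1,\dots,\ell_{i-1})=\big(D^y_{\ell_1}\otimes\dots\otimes D^y_{\ell_{i-1}}\big)f(\,\cdot\,,y).
\]
Let $a=\max I$, $I'=I\setminus\{a\}$ and $G^I(y)=\lambda_{I'}F_y\in[0,1]$. Extend $G^I$ to prefixes by averaging over uniform completions. Given $\lambda$, the sequence $M^I_\ell=G^I(x_{\le\ell})$ is a martingale. The numbers $\sigma_\ell^2=\E[(M^I_\ell-M^I_{\ell-1})^2\mid\lambda]$ sum to at most $1$, and they depend on $\lambda$ only through $\lambda_{I'}$. Property~\eqref{eq:stepB} for $\lambda$ therefore gives
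\[
\E\,\Sigma\le2/Q,\qquad\text{where }\Sigma=\sum_{\ell\in W_{I'}(\lambda)}\sigma_\ell^2 .
\]

Let $\ell^*$ be the largest point in the support of $\lambda_R$. Fix $\lambda$ and a point $\ell$ in the support of $\lambda_a$, so that $[\ell,\ell^*]\subseteq W_{I'}(\lambda)$. If $x_\ell\ge2$, a draw $y$ from $D_\ell^x$ lies in $[Q]^b$ and satisfies $D^y_{\ell'}=D^x_{\ell'}$ for all $\ell'<\ell$. In that case
\[
(\nu_{I'}\otimes D^x_\ell)f=G^I(x_{<\ell},x_\ell-1).
\]
Also,
\[
\E\Big[\one\{x_\ell\ge2\}\big(G^I(x_{<\ell},x_\ell-1)-M^I_{\ell-1}\big)^2\,\Big|\,\lambda\Big]\le\sigma_\ell^2\le\Sigma,
\qquad
\E\big[(M^I_{\ell^*}-M^I_{\ell-1})^2\mid\lambda\big]\le\Sigma .
\]
The event $x_\ell=1$ has probability $1/Q$. Averaging over $\ell\sim\lambda_a$ and then over $\lambda$, we get
\[
\E|\nu_If-M^I_{\ell^*}|\le1/Q+2\sqrt{2/Q}\le4/\sqrt Q .
\]
The same bound holds for $J$, with the same $\ell^*$. Finally, $M^I_{\ell^*}-M^J_{\ell^*}$ is the conditional expectation of $G^I(x)-G^J(x)$ given $\lambda$ and $x_{\le\ell^*}$. Hence
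\[
\E|M^I_{\ell^*}-M^J_{\ell^*}|\le\E|\lambda_{I'}F_x-\lambda_{J'}F_x|\le8(i-1)/\sqrt Q,
\]
where we condition on $x$, which is independent of $\lambda$, and use the induction hypothesis. The triangle inequality completes the proof.
\end{proof}

For one or two points, a domain that is smaller by one exponential suffices.

\begin{lemma}\label{lem:zigzag}
Let $j\in\{1,2\}$, $\eta\in(0,1)$ and $N\ge1$. There is an $(N,\eta)$-hidden chain of length $2j$ on a domain $\dom m$ with $\log^{(j)}m=O_\eta(N)$.
\end{lemma}

\begin{proof}
Let $Q\ge2$ and $T$ be integers such that $\delta=\sqrt{N/T}\le1/64$.

\emph{Construction.} We first choose positions $0=\ell_0<\ell_1<\dots<\ell_{2T}\le b$. If $j=1$, take $\ell_t=t$ and $b=2T$. If $j=2$, number the nodes of a complete binary tree of depth $2T$ in preorder as $0,\dots,b$, so that $b<2^{2T+1}$, and let $(\ell_t)$ be a uniformly random path from the root to a leaf.

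Independently, draw $x$ uniformly from $[Q]^b$. Let $\F_t$ be generated by $\ell_1,\dots,\ell_t$ and $x_{\le\ell_t}$. The domain is $\{0,\dots,Q+1\}^b$ in lexicographic order. Let $U_t$ be the law of $x_{\le\ell_t}$ followed by independent uniform digits from $[Q]$; this is the conditional law of $x$ given $\F_t$. Define $D_t^\pm$ in the same way, with $x_{\ell_t}$ replaced by $x_{\ell_t}\pm1$. Then
\[
D_1^-<\dots<D_{2T}^-<D_{2T}^+<\dots<D_1^+ .
\]
For $j=2$, the chain consists of the averages of the four consecutive blocks of $T$ measures in this sequence. For $j=1$, it consists of the averages of the first and last blocks.

\emph{One step.} Fix $f$ and $\psi$ as in the definition of a hidden chain. Let $\tP$ be the measure with density $\psi$. Put $\psi_t=\E[\psi\mid\F_t]$, $\xi_t=\ln(\psi_t/\psi_{t-1})$ and $\kappa_t=\tE\xi_t$. Then $\kappa_t\ge0$ is the expected conditional relative entropy of step $t$, and $\sum_t\kappa_t=\tE\ln\psi\le N$. In particular, $\sqrt{\kappa_t}$ has average at most $\delta$ over any $T$ steps.

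By Pinsker's inequality, the conditional laws of step $t$ under $\tP$ and $\PP$ are at total variation distance at most $\sqrt{\kappa_t/2}$ in $\tP$-expectation. Since $u\ln(1/u)\le1-u$, the same quantity bounds the $\tP$-expectation of the negative part of $\xi_t$. So $\tE|\xi_t|\le\kappa_t+\sqrt{2\kappa_t}$, and
\begin{equation}\label{eq:xi}
\frac1T\sum_{t=1}^{2T}\tE|\xi_t|\le\delta^2+2\delta\le3\delta .
\end{equation}
Shifting one uniform digit by $\pm1$ changes its law by $1/Q$ in total variation. Hence $\E[D_t^\pm\mid\F_{t-1}]$ is within $1/Q$ of $U_{t-1}$, and
\begin{equation}\label{eq:onestep}
\tE\,\TV\big(\tE[D_t^\pm\mid\F_{t-1}],\,U_{t-1}\big)\le1/Q+\sqrt{\kappa_t}.
\end{equation}
For $j=1$, averaging over $t\le T$ gives $|\tE[\nu_1f-\nu_2f]|\le2/Q+2\delta$.

\emph{Many steps.} Now let $j=2$. We claim that for each $v\in\{T,\dots,2T\}$,
\begin{equation}\label{eq:manysteps}
\frac1T\sum_{t=1}^T\tE\,\TV\big(\tE[U_v\mid\F_t],\,U_t\big)=O(\delta^{1/4}).
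\end{equation}
Put $a=\sqrt\delta\le1/8$. Let $B_t$ be the event that $\psi_s>e^{a(s-t)}\psi_t$ for some $s\in(t,v]$. For such an $s$ we have $\sum_{t<i\le s}|\xi_i|>a(s-t)$. Take the least $t$ for which $B_t$ occurs and a corresponding $s$, then the least such $t'\ge s$, and so on. The intervals $[t,s)$ chosen in this way are disjoint and contain every index whose event occurs. So there are at most $\sum_i|\xi_i|/a$ such indices, and~\eqref{eq:xi} gives
\begin{equation}\label{eq:bad}
\frac1T\sum_{t=1}^T\tP(B_t)\le3\delta/a=3a .
\end{equation}

Fix $t$ and condition on an atom of $\F_t$ with $\psi_t>0$. Under $\PP$, the remaining path $p=(\ell_{t+1},\dots,\ell_v)$ and the string $x\sim U_t$ are independent. The measure $\tE[U_v\mid\F_t]$ has density $\E_p[\psi_v(p,x)/\psi_t]$ with respect to $U_t$. Define
\[
Z_s(p,x)=\frac{\psi_s}{\psi_t}\,\one\big\{\psi_i\le e^{a(i-t)}\psi_t\text{ for all }t<i\le s\big\},\qquad Z(x)=\E_pZ_v(p,x).
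\]
Under $\PP$, the sequence $(Z_s)$ is a nonnegative supermartingale with $Z_s\le e^{a(s-t)}$. The function $Z$ is at most the density above, and $\E Z=1-\beta$, where $\beta=\tP(B_t\mid\F_t)$.

We have $\E Z^2=\E[Z_v(p,x)Z_v(p',x)]$, where $p'$ is an independent copy of $p$. For $1\le i\le v-t$, the two paths first differ at step $s=t+i$ with probability $2^{-i}$. Condition on both paths through that step, and suppose without loss of generality that $p$ takes the right child. By the preorder numbering, every position on $p'$ precedes $\ell_s(p)$. So $Z_v(p',x)$ is determined by $p'$ and $x_{\le\ell_s(p)}$. Given these, $Z_v(p,x)$ has conditional mean at most $Z_s(p,x)\le e^{ai}$. The supermartingale property along $p'$ then bounds the mean of $Z_v(p',x)$ by $e^{ai}$ as well. The paths coincide with probability $2^{-(v-t)}$, and the product is then at most $e^{2a(v-t)}$. Altogether,
\[
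\E Z^2\le\sum_{i\ge1}2^{-i}e^{2ai}=\frac{e^{2a}}{2-e^{2a}}\le1+7a .
\]
Thus $\E(Z-1)^2\le7a+2\beta$, and the density is within $\beta+\sqrt{7a+2\beta}$ of $1$ in $L^1(U_t)$. Jensen's inequality and~\eqref{eq:bad} now give~\eqref{eq:manysteps}.

\emph{Comparison.} For $j=2$, we must compare the averages over $t\le T<u\le2T$ of
\[
\tE\big[(D_t^-\otimes D_u^-)f\big]\qquad\text{and}\qquad\tE\big[(D_u^+\otimes D_t^+)f\big].
\]
The measures $D_t^\pm$ are $\F_t$-measurable. By~\eqref{eq:onestep} we may replace $D_u^\pm$ by $U_{u-1}$, and by~\eqref{eq:manysteps} we may then replace $U_{u-1}$ by $U_t$. The total cost on average is $O(1/Q+\delta^{1/4})$.

It remains to compare $D_t^-\otimes U_t$ with $U_t\otimes D_t^+$. Both produce two strings that begin with $x_{<\ell_t}$, have digits $d$ and $d+1$ respectively at position $\ell_t$, and continue independently and uniformly. Under $\PP$, given $\F_{t-1}$, $\ell_t$ and $x_{<\ell_t}$, the digit $d$ is uniform on $\{0,\dots,Q-1\}$ in the first case and on $\{1,\dots,Q\}$ in the second. The two expectations of $f$ under $\tP$ therefore differ by at most $1/Q+2\sqrt{\kappa_t}$, whose average is at most $1/Q+2\delta$.

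For both values of $j$, the total difference is $O(1/Q+\delta^{1/4})$ with an absolute constant. It is at most $\eta$ for suitable $Q=O(1/\eta)$ and $T=O(N/\eta^8)$. Since $m=(Q+2)^b$, we get $\log^{(j)}m=O_\eta(N)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:coverage}}

Condition on $\phi$. Let $\Omega$ be the event that $\LL(\widehat\C)\le\min_{\HH}\LL+n/h$ and that, for every $\C\in\HH$, the empirical means of $\one\{Y\notin\C(V)\}$ and $|\C(V)|/K$ are within $1/h$ of their expectations. The form of the sampling weights and Hoeffding's inequality give
\[
\PP(\Omega^c)\le|\HH|e^{-n\epsilon/(6h^2)}+4|\HH|e^{-2n/h^2}\le5|\HH|e^{-n\epsilon/(6h^2)}.
\]
We have $|\HH|\le1+(h^2s_j(m)+1)^{2h}$ and $m\le2hL$. By~\eqref{eq:listsize}, $\ln|\HH|=O_k\big(h(\rho_k(L)+\log h)\big)$. So~\eqref{eq:n}, with $c_k$ large enough, implies $\PP(\Omega^c)\le1/h$.

The function that returns all labels has loss $n$. On $\Omega$ we therefore have $\LL(\widehat\C)\le2n$, so the empirical miscoverage of $\widehat\C$ is at most $\alpha-2/h$ and its true miscoverage is at most $\alpha-1/h$. Adding $\PP(\Omega^c)$ proves validity.\qed

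\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\eta>0$. It suffices to bound the size by $\opt(P)+k+4\eta$ for all $h$ above a threshold depending only on $P$, $\alpha$, $k$ and $\eta$.

The scores have no atoms, so we can choose $t_1\in(t^*,1)$ such that $\E\,\#\{y:V_y\le t_1+1/h\}\le\opt(P)+\eta$ for all large $h$. Since the quantile is unique, $\kappa=P\{V_Y\le t_1\}-(1-\alpha)$ is positive. Put $\zeta=\min\{\eta/K,\kappa/4\}$. The pairs of scores have densities, so there is $\gamma\in(0,1)$ with the following property: for any subset of $[0,1]^2$ of area at most $2j\gamma$, the probability that it contains some pair $(V_y,V_{y'})$ with $y\ne y'$ is at most $\zeta$. None of these choices involves $L$ or $g$.

Now let $g\in\G_L$, $W_y=\overline{g(V_y)}$ and $t=\overline{g(t_1)}$. Since $m\ge hL$,
\begin{equation}\label{eq:sandwich}
V_y\le t_1\ \Longrightarrow\ W_y\le t\ \Longrightarrow\ V_y\le t_1+1/h .
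\end{equation}
Let $\nu$ be the law of $\overline{g(U)}$ for $U$ uniform on $[0,1]$, and take $H_\pm$ and $E$ from Lemma~\ref{lem:test}. The preimage of $E$ in $[0,1]^2$ has area $\nu^{\otimes2}(E)\le2j\gamma$. So $W$ avoids $E$ with probability at least $1-\zeta$.

For large $h$ we have $|H_\pm|\le h$, and the choice $A_\pm=\phi(H_\pm)$ defines a member $\C^\circ$ of $\HH$. Its test agrees with $\tau[H_-,H_+]$ on a tuple $w$ unless a candidate of $w$ has the same hash as a different element of $H_-\cup H_+$. For fixed $w$, this has probability at most $2h\,s_j(m)/(h^2s_j(m))=2/h$. A score vector has at most $K$ runs of $j$ consecutive scores. By Markov's inequality, with probability at least $1-2K/(h\zeta)$ over $\phi$, the two tests agree on all the runs of $W$ with $P$-probability at least $1-\zeta$. Fix such a $\phi$.

Suppose $W$ avoids $E$ and the two tests agree, and let $a=\#\{y:W_y\le t\}$. In Algorithm~\ref{alg:set}, every run ending at an index $i\le a$ is declared low. The run ending at $a+j$, if there is one, is declared high. So $\C^\circ$ returns these $a$ labels and at most $k$ others. By~\eqref{eq:sandwich}, under $gP$ its expected size is at most $\opt(P)+k+3\eta$. Its miscoverage is at most $\alpha-\kappa+2\zeta$, which is at most $\alpha-4/h$ for large $h$.

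On the event $\Omega$ from the previous proof, the penalty term of $\LL(\C^\circ)$ vanishes. The expected size of $\widehat\C$ then exceeds that of $\C^\circ$ by at most $3K/h$. Accounting for $\Omega^c$ and the excluded maps $\phi$,
\[
\size(\A,gP)\le\opt(P)+k+3\eta+\frac{4K}h+\frac{2K^2}{h\zeta}.
\]
This is at most $\opt(P)+k+4\eta$ for large $h$.\qed

\subsection{Proof of Proposition~\ref{prop:cutoff}}

Let $m=\lfloor L\rfloor$ and $g_i(s)=(i+s)/m$ for $i\in\dom m$. Write $\E_i$ for expectation when calibrating on $g_iP$. Validity gives $\E_i\chi(i/m)\ge1-\alpha$, and the size under $g_iP$ is at least $K\,\E_i\chi((i+1)/m)$. By privacy,
\[
\sum_i\E_i\Big[\chi\big(\tfrac im\big)-\chi\big(\tfrac{i+1}m\big)\Big]\le e^{2n\epsilon}\,\E_0\sum_i\Big[\chi\big(\tfrac im\big)-\chi\big(\tfrac{i+1}m\big)\Big]\le e^{2n\epsilon}.
\]
Some term on the left is at most $e^{2n\epsilon}/m$, and the corresponding $g_i$ proves the claim.\qed

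\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The distribution.} Let $j=k+1$. There are an \emph{anchor} label $0$, \emph{contested} labels $1,\dots,j$, and $\lceil j/\theta\rceil$ \emph{rare} labels. The anchor has probability $\pi_0=1-\alpha-\theta+\theta^2$, each contested label has probability $\theta/j$, and the rare labels share the remaining mass $\alpha-\theta^2$ equally. We choose $\theta>0$ so small that $\theta^2<\alpha$, $\pi_0\ge\theta/j$ and $j-(4j+1)\theta>\Delta$. Every label $y\ne0$ has probability $\pi_y\le\theta/j$.

Divide $[0,1]$ into equal intervals $J_0<J_1<\dots<J_{2j+1}$. Given $Y$, the scores are independent and each is uniform on one interval. The anchor uses $J_0$ and the rare labels use $J_{2j+1}$. Contested label $a$ uses $J_a$ if $Y$ is contested, and $J_{j+a}$ otherwise.

The true score $V_Y$ has mass $\pi_0$ on $J_0$ and mass $\theta$ spread uniformly over $J_1\cup\dots\cup J_j$. Its $(1-\alpha)$-quantile is thus unique and interior to this union. So $P$ is regular and $\opt(P)\le1+j\theta$.

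\emph{The distortion.} Put $N=\max\{1,2n\epsilon\}$. There is an $(N,\theta)$-hidden chain of length $2j$ on a domain $\dom m$ with $\rho_k(m)\le C N$, where $C$ depends only on $j$ and $\theta$. For $j\le2$ this is Lemma~\ref{lem:zigzag}. For $j\ge3$, apply Lemma~\ref{lem:step} with $i=j$, $R=2j$ and $Q=\lceil(8je^N/\theta)^2\rceil$, and bound $\psi$ by $e^N$. Take $c=1/(4C)$. For large $L$ we then have $CN<\rho_k(L)$, and so $m<L$.

Given the chain, consider $2j+2$ distributions on $[0,1]$. The first and last are uniform on the first and last of $m+2$ equal bins. For $1\le a\le2j$, distribution $a$ is the law of $(1+W+U)/(m+2)$, where $W\sim\nu_a$ and $U$ is independent and uniform on $[0,1]$. Let $g$ be the quantile function of their equal mixture. It carries the uniform law on $J_a$ to distribution $a$, for $0\le a\le 2j+1$. The mixture has density at most $(m+2)/(2j+2)\le m$, so $g\in\G_L$.

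\emph{Indistinguishability.} Draw the chain, calibrate on $gP$, and test on $gP$. Let $\mu_\nu$ be the law of the output $\C$ given the chain, and let $\bar\mu=\E\mu_\nu$. Privacy gives $\mu_\nu\le e^N\bar\mu$. So the conditional law of the chain given $\C$ has density $\psi_\C(\nu)=(d\mu_\nu/d\bar\mu)(\C)\le e^N$ with respect to its prior law.

Let $f_{\C,y}(w)$ be the probability that $\C$ includes $y$, given that the variables $W$ of the contested labels equal $w\in\dom m^j$. This averages over the variables $U$ and the other scores, whose joint law depends on neither the chain nor $Y$. Define
\[
p_y=\E\big[\nu_{\{1,\dots,j\}}f_{\C,y}\big],\qquad q_y=\E\big[\nu_{\{j+1,\dots,2j\}}f_{\C,y}\big].
\]
Then $p_y$ is the probability of including $y$ given any contested value of $Y$, and $q_y$ is the probability given any other value. Conditioning on $\C$ and using that the chain is hidden, we get $|p_y-q_y|\le\theta$.

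\emph{Size.} Validity at every $gP$ implies
\[
1-\alpha\le\sum_y\pi_yq_y+\theta^2\le\pi_0-\frac\theta j+\frac\theta j\sum_yq_y+\theta^2 .
\]
Hence $\sum_yq_y\ge1+j(1-2\theta)$. The size, averaged over $g$, is at least
\[
(1-\theta)\sum_yq_y\ge1+j-(3j+1)\theta\ge\opt(P)+j-(4j+1)\theta>\opt(P)+\Delta .
\]
Some $g\in\G_L$ attains at least this average.\qed

\begin{remark}
Theorem~\ref{thm:upper} needs some assumption that separates the scores of different labels. If the $j$ contested labels always share a single score, the proof above applies with a hidden chain of length two. It then forces almost $j$ extra labels as soon as $n\epsilon\le c\log L$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:labels}}

Since $\rho_k\ge1$ and $n\epsilon_n/\rho_k(L_n)\to\infty$, condition~\eqref{eq:n} holds for all large $n$ along some sequence $h_n\to\infty$. Proposition~\ref{prop:privacy} and Theorems~\ref{thm:coverage} and~\ref{thm:upper} give the upper bound. The hypotheses also force $L_n\to\infty$. Theorem~\ref{thm:lower}, applied with $k-1$ and every $\Delta<k$, gives the lower bound.\qed

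\subsection{Proof of Proposition~\ref{prop:order}}

Fix $\zeta\in(0,\alpha/3)$, and divide $[0,1]$ into $R\ge K$ equal intervals $J_1<\dots<J_R$. A \emph{box} is a product $J_{a_1}\times\dots\times J_{a_K}$ with distinct indices. For large $R$, the distribution $P$ is within $\zeta$ in total variation of a distribution $P'$ that draws a label and a box, and then draws $V$ uniformly from the box.

Let $N=\max\{1,2n\epsilon\}$. Take the chain of Lemma~\ref{lem:step} with $i=K$ and $Q=\lceil(8Ke^N/\zeta)^2\rceil$, and write $m=m_K$. Let $g$ be the quantile function of the equal mixture, over $a\in[R]$, of the laws of $(W+U)/m$ with $W\sim\nu_a$ and $U$ uniform. For small $c$ and large $L$ we have $m\le L$, so $g\in\G_L$.

Calibrate on $gP$, and test on the image under $g$ of a uniform point in a given box. Consider the probability of including label $y$, averaged over the chain and the output. As in the proof of Theorem~\ref{thm:lower}, the conditional density of the chain given the output is at most $e^N$. By~\eqref{eq:stepA}, this probability changes by at most $\zeta$ between two boxes that order the labels in the same way.

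Choose one box for each ordering, and use its inclusion probabilities to define a set function that depends only on the ordering. Passing from $P$ to $P'$ and back, we find that under $P$ it has miscoverage at most $\alpha+3\zeta$ and size at most $\sup_g\size(\A,gP)+3K\zeta$. Replacing its output by all labels with probability $3\zeta/\alpha$ restores coverage $1-\alpha$. Therefore
\[
\ord(P)\le\sup_{g\in\G_L}\size(\A,gP)+3K\zeta(1+1/\alpha),
\]
and a small enough $\zeta$ completes the proof.\qed

\end{document}
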